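\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\scr}{\mathcal}
\newcommand{\done}{\hfill\rule{.08in}{.08in}}

\begin{document}

\title{The Limits of Byzantine-Resilient Decentralized Bandits\\ on Adaptive Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Byzantine-resilient decentralized multi-armed bandits, Zhu, Koppel, Velasquez and Liu improve the non-cooperative regret bound by a constant factor under a purely local condition: in every round, each agent has at least $d\ge 3f+1$ neighbors, of which at most $f$ are Byzantine. We determine how much this condition can yield when the time-varying graph may depend on the rewards observed so far. The answer depends on the total number $N$ of agents, and a larger population is harmful. For a fixed number of arms and $N$ at least a constant multiple of $d$, the minimax regret per agent over $T$ rounds has order
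\[
\sqrt{\frac Td}+\min\bigg\{\sqrt T,\ \frac Nd+\frac fd\sqrt{\frac{NT}{d}}\bigg\},
\]
up to a logarithmic factor in the first term only. We also prove gap-dependent lower and upper bounds that match in the same sense. Lying and rewiring compound each other. With $N=d^3$ and $T\ge d^5$, regret $\tilde O(\sqrt{T/d})$ is achievable against an adaptive graph alone, and against one Byzantine neighbor per agent alone. Against both, every algorithm has regret $\Omega(\sqrt T)$, the rate of an agent with no neighbors.
\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) problem \cite{LS}, a learner repeatedly chooses among arms with unknown mean rewards. Its regret is the reward it loses relative to the best arm. For a single learner the optimal regret is logarithmic in the horizon $T$ \cite{LR}, and upper confidence bound methods such as UCB1 \cite{ACF} attain this order. Learners that face the same arms can share the cost of exploration over a network, even when some of them are Byzantine and send arbitrary messages.

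Zhu, Koppel, Velasquez and Liu \cite{ZKVL} study this problem with unusually weak assumptions on the network. Their graph is directed, may be disconnected, and may change in every round. They ask only that each agent have at least $3f+1$ neighbors, at most $f$ of them Byzantine. Their regret bound improves on that of UCB1 by a factor smaller than four, however large the degree $d$ is. Their lower bound leaves room for a factor of order $d$, and on fixed graphs later work obtains such a factor up to logarithms \cite{HWC}.

A time-varying graph, however, need not be independent of the data. An attacker who watches the agents and controls some of them may also influence which links are up. A truthful neighbor can then mislead, because it was chosen for what it happened to observe. The degree condition does not exclude this. We therefore ask:
\begin{center}
\begin{minipage}{0.92\linewidth}
\centering
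{\em How much can cooperation reduce regret if the local degree condition is the only thing known about the network?}
\end{minipage}
\end{center}

We answer this question for every fixed number of arms. Our contributions are to:
\begin{itemize}[leftmargin=.2in]
\item prove that, at gap $\Delta$, every algorithm pays per agent a constant fraction of the regret of learning \emph{alone} for
\[
T_0(\Delta)=\frac Nd\Big(\frac{f^2}{d^2\Delta^2}+\frac1\Delta\Big)
\]
rounds, or for the whole horizon if that is shorter (Theorem~\ref{thm:lower}). Messages may have any length and may be relayed. The adversary sees no future reward and fixes the Byzantine set in advance;
\item construct an algorithm that pays only this cost plus the usual cooperative term of order $\log(dT)/(d\Delta)$ (Theorem~\ref{thm:upper});
\item deduce the minimax regret (Theorem~\ref{thm:minimax}). Cooperation gains at most a constant factor once $N$ is of order $d^3/f^2$, whatever the horizon;
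\item show that for $N\ge dT^2$ even the single-agent Lai--Robbins constant cannot be improved (Theorem~\ref{thm:LR}).
\end{itemize}

Earlier work, including the sources of the techniques used here, is discussed in Appendix~\ref{app:related}.

\section{Multi-agent Multi-armed Bandits on Adaptive Graphs}\label{sec:model}

There are $N$ agents $\scr V=\{1,\dots,N\}$ and $M\ge2$ arms. The rewards $X_{i,k}(t)\in[0,1]$ are independent over agents $i$, arms $k$ and rounds $t$, and $X_{i,k}(t)$ has mean $\mu_k$. Let $\Delta_k=\max_l\mu_l-\mu_k$. Before round 1, an adversary chooses the set $\scr F$ of Byzantine agents. The other agents, $\scr H=\scr V\setminus\scr F$, are normal. Fix integers $f\ge0$ and $d$ with $3f+1\le d<N$, and write $\alpha=f/d$.

Round $t\in\{1,\dots,T\}$ has three parts.
\begin{enumerate}[leftmargin=.3in]
\item Each agent $i$ selects an arm $a_i(t)$ and observes its reward.
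\item The adversary chooses a directed graph $\mathbb G(t)$. The set $\scr N_i(t)\subseteq\scr V\setminus\{i\}$ of neighbors from which $i$ receives must satisfy
\begin{equation}\label{eq:degree}
|\scr N_i(t)|\ge d,\qquad |\scr N_i(t)\cap\scr F|\le f\qquad\text{for all }i\in\scr V .
\end{equation}
\item Messages are sent along the arcs, and each receiver knows the label of each sender. Byzantine agents may send anything.
\end{enumerate}
The adversary may randomize. It knows the instance and the past, but no future reward or coin toss. An algorithm may randomize, may know $N,d,f,T$, and may send arbitrary messages.

Let $n_{i,k}(t)$ be the number of pulls of arm $k$ by agent $i$ in rounds $1,\dots,t$. As in \cite{ZKVL}, the individual and network regrets for a given $\scr F$ are
\[
R_i(T)=\sum_k\Delta_k\,\E[n_{i,k}(T)],\qquad R(T)=\sum_{i\in\scr H}R_i(T).
\]
If $\scr F$ is random, $R(T)$ is also averaged over $\scr F$. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. No constant has been optimized.

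\begin{example}[Recommender Systems]\normalfont
Advertising firms exchange click statistics through a platform, which shows each firm the records of $d$ peers per day. An audit guarantees that at most $f$ of the records shown together are forged. The audit says nothing about how the genuine records were picked from the $N$ available ones. Its guarantee is exactly \eqref{eq:degree}.
\end{example}

\section{Selection-Resilient Collaborative Elimination}\label{sec:alg}

The algorithm eliminates arms by pairwise tests. A test runs in steps. In step $s$, every normal agent $j$ draws a sign $Y_j(s)\in\{-1,1\}$ with mean $\nu_j$, independently of the other agents and of the past. The adversary then chooses the graph. A normal agent, called the listener, must distinguish
\[
H_0:\ \nu_j\le0\ \text{ for all }j\in\scr H\qquad\text{from}\qquad H_1:\ \nu_j\ge\epsilon\ \text{ for all }j\in\scr H .
\]
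The listener keeps a \emph{roster} of agents it has heard, and uses one of two ideas according to the size of the roster.

{\bf (i) Voting.} Only a few agents in the population have misleading samples. An adversary that shows the listener many different agents runs out of them, so a large roster can decide by majority.

{\bf (ii) Reservation.} If the roster stays small, the same agents keep returning. Whenever the listener hears a roster member, it commits to using that agent's \emph{next} sign. This sign has not yet been drawn, so the choice of agent cannot bias it. The adversary can hide it only by never showing the agent again. Reserved signs are summed in batches, and each sum is clipped to limit the Byzantine influence.

We now define $\mathbf{Test}(\epsilon,\delta)$ for $\epsilon\in(0,1]$ and $\delta\in(0,1)$.

{\bf Initialization:} The roster is empty. Let $L=\log(1/\delta)$ and $\eta=\alpha^2+\epsilon$. If $\eta>10^{-5}$, set $Q=d$ and $m_2=1$. Otherwise set
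\[
Q=\frac d\eta,\qquad w=\Big\lceil\frac{10^4\eta}{\epsilon^2}\Big\rceil,\qquad
m_2=\Big\lceil\frac{100\,w\min\{Q,N\}}{d}+\frac{4\cdot10^5L}{d\epsilon^2}\Big\rceil .
\]
Set $m_1=\lceil8\epsilon^{-2}(\log(6eN/Q)+6L/d)\rceil$ if $Q\le N$, and $m_1=0$ otherwise. The test lasts $m_1+m_2$ steps. The \emph{vote} of agent $j$ is $1$ if $\sum_{s\le m_1}Y_j(s)\ge\epsilon m_1/2$, and $0$ otherwise.

{\bf Transmitting:} In every step, each agent sends all the signs it has drawn in this test. The listener uses only the set $\scr D(s)$ of its $d$ lowest-labeled neighbors in step $s$. It reads missing or malformed signs as $+1$.

{\bf Filtering:} In each step $s=m_1+1,\dots,m_1+m_2$, the listener does the following.

Step A [Admission]: If at least $d/2$ members of $\scr D(s)$ are not on the roster, it adds all of them.

Step B [Vote]: If the roster has at least $Q$ members, it outputs their majority vote and stops listening. When $\eta>10^{-5}$, this happens at once.

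Step C [Reservation]: Otherwise, it reserves $Y_j(s+1)$ for each roster member $j\in\scr D(s)$. A reserved sign is \emph{delivered} when its owner next appears in a set $\scr D(s')$. Thus only the last reserved sign of each roster member is never delivered.

{\bf Decision Making:} Suppose that no vote was taken. Split the reserved signs of each roster member, in order, into batches of length $w$; the last batch may be shorter. Let $\psi(z)$ be the nearest point to $z$ in $[-3\sqrt w,3\sqrt w]$. For a string $y$ of $l\le w$ signs, define
\begin{equation}\label{eq:h}
h_\nu(y)=\E\,\psi(y_1+\dots+y_l+\xi_{l+1}+\dots+\xi_w),
\end{equation}
where the $\xi$'s are independent signs with mean $\nu$. Let $Z$ be the sum over all batches of $h_0$ applied to the delivered part of the batch. The listener outputs $1$ if $Z\ge\epsilon dm_2/10$, and $0$ otherwise.

{\bf Updating:} The bandit algorithm runs in phases $r=0,1,\dots$, with $\epsilon_r=2^{-r}$. Initially all arms are active at every agent. Phase $r$ has $\ell_r$ steps, each made of $M$ rounds, and only the graph of the last round of a step is used.

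In the $k$th round of a step, agent $j$ pulls arm $k$ if it is active, and lets $\hat X_{j,k}$ be the reward. If $k$ is inactive, $j$ pulls its first active arm and lets $\hat X_{j,k}=0$. For each ordered pair $(k',k)$ of distinct arms, $j$ then draws a sign with conditional mean $\hat X_{j,k'}-\hat X_{j,k}$. There are two kinds of phase.
\begin{itemize}[leftmargin=.2in]
\item If $T_0(\epsilon_r)\le T$, the phase is \emph{cooperative}. Every agent runs $\mathbf{Test}(\epsilon_r,\delta)$ for every pair, with $\delta=1/(4MNT^2)$, and $\ell_r=m_1+m_2$.
\item Otherwise the phase is \emph{solo}, and $\ell_r=\lceil8\epsilon_r^{-2}\log(e+T\epsilon_r^2)\rceil$. An agent's output for a pair is $1$ if its own signs sum to at least $\epsilon_r\ell_r/2$, and $0$ otherwise.
\end{itemize}
At the end of the phase, an agent deactivates every arm $k$ for which some pair $(k',k)$ gave output $1$, unless this would leave it with no active arm.

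\begin{remark}[Information Used]\normalfont
The algorithm relays nothing and does not know the gaps. Unlike the algorithm of \cite{ZKVL}, it uses $N$ and $d$, remembers the labels of past neighbors, and sends lists of signs instead of two numbers per arm.
\end{remark}

\section{Optimal Regret in Presence of Adaptive Graphs}\label{sec:results}

We first give gap-dependent lower and upper bounds. Define
\[
S(\Delta,\tau)=\frac{\log(1+\tau\Delta^2)}{\Delta}.
\]
Up to constants, this is the optimal worst-case regret of one agent over $\tau$ rounds on two arms with gap $\Delta$ \cite{AO,BPR}.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $N\ge10^6d$, $T\ge1$ and $0<\Delta\le1/4$. For every algorithm, there are an adversary obeying \eqref{eq:degree} and a Bernoulli instance with means $(\frac12,\frac12+\Delta,0,\dots,0)$ or $(\frac12,\frac12-\Delta,0,\dots,0)$ such that
\[
\frac{R(T)}{N}\ \ge\ c\,\bigg(\frac{S(\Delta,dT)}{d}+S\big(\Delta,\min\{T,T_0(\Delta)\}\big)\bigg).
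\]
\end{theorem}

\begin{theorem}[Upper Bound]\label{thm:upper}
Under the algorithm of Section~\ref{sec:alg}, for every instance and every adversary obeying \eqref{eq:degree}, each normal agent $i$ satisfies
\[
R_i(T)\ \le\ CM\sum_{k:\,\Delta_k>0}\bigg(\frac{\log(MdT)}{d\Delta_k}+S\big(\Delta_k,\min\{T,T_0(\Delta_k)\}\big)\bigg).
\]
\end{theorem}

For two arms, the second terms agree up to an absolute constant, and so do the first terms when $\Delta\ge(dT)^{-1/3}$. If also $T\ge T_0(\Delta)$, the optimal regret per agent in the range of Theorem~\ref{thm:lower} is
\[
\Theta\bigg(\frac1\Delta\Big[\frac{\log(2dT)}{d}+\log\Big(1+\frac{Nf^2}{d^3}+\frac{N\Delta}{d}\Big)\Big]\bigg).
\]
The second term does not grow with $T$ at a fixed gap, but it can dominate in the worst case over gaps. Let $R^\star$ be the infimum over algorithms of the supremum of $R(T)/N$ over instances and adversaries.

\begin{theorem}[Minimax Regret]\label{thm:minimax}
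Let $N\ge10^6d$ and $\Psi=\min\big\{\sqrt T,\ \frac Nd+\frac fd\sqrt{NT/d}\big\}$. Then
\[
c\,\bigg(\sqrt{\frac Td}+\Psi\bigg)\ \le\ R^\star\ \le\ CM^2\bigg(\sqrt{\frac{T\log(MdT)}{d}}+\Psi\bigg).
\]
The upper bound holds for each normal agent separately, and for all $N>d$.
\end{theorem}

If $f\ge1$ and $N\ge d^3/f^2$, then $\Psi=\sqrt T$ at every horizon. In this range the degree condition supports at most a constant-factor improvement of the non-cooperative minimax regret. In larger populations, cooperation also fails to improve the leading constant of the logarithmic regret. Let $\kl$ denote the Kullback--Leibler divergence between Bernoulli laws.

\begin{theorem}[No Network Outperformance]\label{thm:LR}
Let $M=2$ and $\beta>0$, and let $N,d,f$ depend on $T$ with $N\ge dT^\beta$. Let $\bar R(T)$ be the supremum of $R(T)/N$ over adversaries with $\scr F=\emptyset$. Suppose that an algorithm has $\bar R(T)\le T^{o(1)}$ on each Bernoulli instance. Then, on every Bernoulli instance with $0<\mu_2<\mu_1<1$,
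\[
\liminf_{T\to\infty}\frac{\bar R(T)}{\log T}\ \ge\ \min\Big\{1,\frac\beta2\Big\}\,\frac{\Delta_2}{\kl(\mu_2,\mu_1)} .
\]
\end{theorem}

For $\beta\ge2$, agents that ignore all messages and run KL-UCB \cite{GC} attain this bound.

Appendix~\ref{app:compare} compares these results with earlier bounds. Appendix~\ref{app:adv} constructs the adversary, and Appendix~\ref{app:analysis} proves the theorems.

{\bf Sketch of Proofs:} For the lower bounds, the adversary makes everyone listen to one panel of $\Theta(d)$ agents. It recruits panel members by rejection sampling, so that their past rewards have the same law in both instances. Their new rewards must then be made uninformative too. One way is to remove a member when its latest reward is unsuitable, which keeps a member in service for about $1/\Delta$ rounds. The other is to place one Byzantine agent in each team of about $d/f$ members. This agent forges its rewards so that every reported reward looks like a fair coin to anyone who does not know which member is lying. It can continue for about $(f/d)^2/\Delta^2$ rounds, until the posterior distribution of its identity has moved too far. The population supplies about $N/d$ panels, which explains $T_0(\Delta)$. For the upper bound, a union bound controls the vote and an exponential martingale controls the reserved signs.

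\subsection{Graphs Fixed in Advance}

To separate the two threats, we record what remains when the graphs cannot react to the rewards. The rate is of the kind known for a central server \cite{MAPH}.

\begin{proposition}\label{prop:obl}
If $\scr F$ and $\mathbb G(1),\dots,\mathbb G(T)$ are chosen before round 1, a variant of the algorithm gives every normal agent
\[
R_i(T)\le CM^2\Big(\sqrt{T\log(MNT)/d}+\tfrac fd\sqrt T+1\Big).
\]
\end{proposition}

For fixed $M$, $d\ge10^3$, $N=d^3$ and $T\ge d^5$, Theorem~\ref{thm:minimax}, Proposition~\ref{prop:obl} and the single-agent minimax rate \cite{LS} give the following regrets per agent. Here $\tilde O$ hides a factor $\sqrt{\log T}$.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $f=0$ & $f=1$\\
\midrule
Graphs fixed in advance & $\tilde O(\sqrt{T/d})$ & $\tilde O(\sqrt{T/d})$\\
Adaptive graphs & $\tilde O(\sqrt{T/d})$ & $\Theta(\sqrt T)$\\
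\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

We have determined what a local degree condition is worth when the graph can react to the rewards. Adaptive rewiring multiplies the effective Byzantine fraction $f/d$ by $\sqrt{N/d}$, and adds a cost $N/d$ that is present even when nobody lies. Our bounds do not settle the dependence on the number of arms, and they leave a logarithmic gap in the fault-free term. The lower bound uses one-way links, and the undirected case remains open.

\appendix

\section{Related Work}\label{app:related}

Cooperative bandits with malicious agents were studied by Vial, Shakkottai and Srikant \cite{VSS1,VSS2}, whose agents exchange arm recommendations. Mitra, Adibi, Pappas and Hassani \cite{MAPH} treat linear bandits with a trusted server. The per-round local fault model is that of \cite{ZKVL}. Hu, Wang and Chen \cite{HWC} obtain regret that decreases with the neighborhood size on fixed undirected graphs.

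Random link failures in cooperative bandits are analyzed in \cite{MDLP}. Graphs chosen online by an adversary are a standard model in distributed computing \cite{KLO}. The closest work on data-dependent participation is that of Su, Xiang, Xu and Yang \cite{SXXY}. They find minimax rates for federated optimization when an adversary silences a bounded fraction of the sampled clients after seeing their data. In their model no client lies. Selection bias also appears in bandits with reward-dependent delays \cite{LSKM} and in strategic sample selection \cite{DOS}.

Several of our ingredients are known. Phased elimination and the length of the solo phases follow \cite{AO}, and the two-instance regret argument follows \cite{BPR}. Contaminating two laws until they coincide, and clipping as the defense, go back to Huber \cite{Huber}. The resolution $\alpha/\sqrt w$ of untrusted batches of size $w$ appears in \cite{QV}. Our Byzantine agents resemble the inconspicuous informed trader of Kyle and Back \cite{Kyle,Back}, whose orders leave the public law of the order flow unchanged.

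\section{Comparison With Existing Literature}\label{app:compare}

For time-varying graphs, \cite[Theorem 6]{ZKVL} states a lower bound of order $\log T$ divided by the largest degree minus $2f-1$. All graphs in Theorem~\ref{thm:lower} have in-degree between $d$ and $3d$, so that bound corresponds to our first term. The lower bound in \cite{MAPH} has order $\alpha\sqrt T$ for a Byzantine fraction $\alpha$. In our construction the expected Byzantine fraction of the whole population is at most $\alpha/2$, yet the regret is at least of order $\min\{1,\alpha\sqrt{N/d}\}\sqrt T$. We know of no earlier lower bound in which the cost of Byzantine neighbors grows with the population at fixed $d$ and $f$.

The statements in \cite{ZKVL} do not discuss dependence between graphs and rewards, and the concentration argument there treats the neighbor sets as given. Our results do not contradict guarantees for graphs fixed in advance, such as those in \cite{HWC}. They show that a speedup that grows with the degree requires some restriction on this dependence or on $N$.

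\section{The Adversary}\label{app:adv}

Fix $0<p_-<\mu<p_+<1$. In instance $\theta\in\{+,-\}$, arm 1 is Bernoulli$(\mu)$, arm 2 is Bernoulli$(p_\theta)$, and all other arms pay $0$. We identify $\theta$ with $\pm1$. Let $p^\theta_k(x)$ be the probability of reward $x$ from arm $k$ in instance $\theta$, and let $\gamma=\min\{\mu-p_-,\,p_+-\mu\}$. For every arm, the gaps in the two instances add up to at least $\gamma$.

We may assume that the algorithm is deterministic. Indeed, the rules below use only actions and rewards, and the Byzantine agents compute their messages by running the algorithm. We can therefore condition on all of the algorithm's random bits. The resulting inequalities survive averaging over these bits, by linearity or by Jensen's inequality.

The adversary keeps $u$ slots, each holding a team of $g$ agents. It works in one of two modes.
\begin{itemize}[leftmargin=.2in]
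\item \emph{Censoring:} $g=1$, $u=d+1$ and $\zeta=0$.
\item \emph{Masking:} $g=2\lceil(d+1)/f\rceil$, $u=f$ and $\zeta=1/g$. This mode is used only if $f\ge1$, $\mu=\frac12$, $p_\pm=\frac12\pm\Delta$ and $g^2\Delta\le1$. Since $d\ge3f+1$, we have $g\ge8$ and $2/\alpha\le g\le3/\alpha$.
\end{itemize}
In both modes $gu\le3d$. The first $N_0=N-d-1$ agents form the \emph{pool}, which we assume is nonempty. Each of them is Byzantine with probability $\zeta$, independently. The last $d+1$ agents are normal. A Byzantine agent follows the algorithm, except that while it is an active team member it replaces its arm-2 rewards by the forged ones described below.

All slots are initially empty. After the pulls of each round, the adversary performs three operations.

{\bf Publishing:} The active members of the current teams take turns. If member $j$ is still active at its turn and did not pull arm 2, its reward is published. Suppose that it pulled arm 2.

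In censoring mode, its reward $x$ is published with probability $\min\{1,p_2^{-\theta}(x)/p_2^\theta(x)\}$. Otherwise $j$ becomes inactive.

In masking mode, each team carries two probability vectors $\pi^+,\pi^-$ on its $g$ members, both initially uniform. If $j$ is normal, its true reward is published. If $j$ is Byzantine, it publishes a forged Bernoulli reward with mean
\begin{equation}\label{eq:forge}
q=\frac12-\theta\Delta\,\frac{1-\pi_j^\theta}{\pi_j^\theta}.
\end{equation}
Let $x$ be the published reward and $\xi=2x-1$. For both $\sigma\in\{+,-\}$, the team's vectors are updated by
\begin{equation}\label{eq:post}
\pi_j^\sigma\leftarrow\pi_j^\sigma-2\sigma\Delta\xi\,(1-\pi_j^\sigma),\qquad
\pi_l^\sigma\leftarrow\pi_l^\sigma\,(1+2\sigma\Delta\xi)\quad(l\ne j).
\end{equation}
Every member $l$ with $|\pi_l^\sigma-1/g|\ge1/(2g)$ for some $\sigma$ then becomes permanently inactive. An active member has $\pi_j^\pm>1/(2g)\ge2\Delta$. Hence $q\in[0,1]$, and $\pi^\pm$ remain probability vectors.

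{\bf Recruiting:} Every team with fewer than $g/2$ active members is dissolved. The empty slots are then filled one at a time. The adversary examines pool agents in the order of their labels, each at most once in the whole run. It accepts agent $j$, with actions $a_j(s)$ and rewards $x_s$ up to the current round $t$, with probability
\[
\min\bigg\{1,\ \prod_{s\le t}\frac{p^{-\theta}_{a_j(s)}(x_s)}{p^{\theta}_{a_j(s)}(x_s)}\bigg\}.
\]
All past rewards of an accepted agent are published. Every $g$ consecutive accepted agents form a group. In censoring mode the group is installed as a team. In masking mode it is installed if it contains exactly one Byzantine agent, and is discarded otherwise. All members of a new team are active.

{\bf Connecting:} Let the \emph{panel} $\scr P$ be the set of active members of the current teams. The adversary sets $\scr N_i(t)=\scr P\setminus\{i\}$ for every $i$. The panel has at least $d+1$ members, of which at most $f$ are Byzantine, so \eqref{eq:degree} holds. If the pool runs out during recruiting, the last $d+1$ agents form the panel from then on.

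We divide the run, until the pool runs out, into \emph{elementary steps} of four types: the start of a round, at which the unexamined pool agents draw their rewards; the turn of one active member; one examination; and one decision to install or discard. A member's reward can be regarded as drawn at its turn, because the adversary does not use it earlier.

The \emph{record} $\omega$ lists the steps so far, together with the published rewards, deactivations, acceptances, rejections, installations and discards. Only panel members are heard, and each of them runs the algorithm on its published rewards. So the record determines all past graphs, all delivered messages, the vectors $\pi^\pm$, and which step comes next.

Given $\omega$, an unexamined pool agent $j$ therefore follows a fixed single-agent policy: $a_j(s)$ is a function of its own rewards $x_1,\dots,x_{s-1}$. If $\omega$ ends in round $t$, define for $x\in\{0,1\}^t$
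\[
P_j^\theta(x\mid\omega)=\prod_{s\le t}p^\theta_{a_j(s)}(x_s).
\]

\begin{lemma}\label{le:inv}
After any number of elementary steps, the record has the same law in both instances. In instance $\theta$, given the record $\omega$, the following variables are mutually independent:
\begin{enumerate}[label=(\alph*),leftmargin=.35in]
\item the reward string of each unexamined pool agent $j$, which has law $P_j^\theta(\cdot\mid\omega)$;
\item the Byzantine indicator of each pool agent that is unexamined or whose group awaits a decision, which is Bernoulli$(\zeta)$;
\item in masking mode, the identity of the Byzantine member of each current team, which has law $\pi^\theta$.
\end{enumerate}
\end{lemma}

{\bf Proof of Lemma~\ref{le:inv}:}
We use induction on the steps. The start of a round extends the strings in (a) independently and with the stated laws, and it reveals nothing. The outcome of any other step depends only on the record, on fresh randomness, and on at most one of the following: one string in (a), the indicators of one group in (b), or one identity in (c). Conditioning on the outcome leaves the joint law of the other variables unchanged and keeps them independent of the variable used. It remains to compute the law of each outcome and the new law in (c).

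At an examination, agent $j$ is accepted with string $x$ with probability $\min\{P_j^+(x\mid\omega),P_j^-(x\mid\omega)\}$. This does not depend on $\theta$, so neither does the probability of rejection. The Byzantine indicator of $j$ is not used.

A group in masking mode is installed with probability $(1-1/g)^{g-1}\ge1/3$ in both instances. Its Byzantine member is then uniform.

A reward from an arm other than 2 has the same law in both instances, whoever draws it. In censoring mode, an arm-2 reward $x$ is drawn and published with probability $\min\{p_2^+(x),p_2^-(x)\}$. In masking mode, \eqref{eq:forge} shows that the published arm-2 reward equals $1$ with probability
\[
(1-\pi_j^\theta)\big(\tfrac12+\theta\Delta\big)+\pi_j^\theta q=\tfrac12 .
\]
If the Byzantine member is some $l\ne j$, the published value has probability $\frac12+\theta\Delta\xi$. Bayes' rule therefore multiplies $\pi_l^\theta$ by $1+2\theta\Delta\xi$. The remaining mass belongs to $j$, which gives \eqref{eq:post}.
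\done

Let $A(\tau)$ be the number of agents accepted in rounds $1,\dots,\tau$, and let $R^\theta$ be the network regret $R(T)$ in instance $\theta$. By Lemma~\ref{le:inv}, $\E[A(\tau)]$ is the same in both instances.

We use two standard facts. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{LS} says that any two laws on a finite set satisfy $\sum_z\min\{P(z),P'(z)\}\ge\frac12e^{-\mathrm{KL}(P\|P')}$. The divergence decomposition \cite[Lemma 15.1]{LS} says that, for a single-agent policy and a fixed horizon, the divergence between the laws of the history in two instances is the sum over arms of the expected number of pulls in the first instance times the divergence between that arm's reward laws.

\begin{lemma}\label{le:master}
Let $N_1=(1-\zeta)N_0$. For every $\tau\in\{1,\dots,T\}$,
\begin{equation}\label{eq:master}
\frac12\exp\Big(-\frac{\kl(p_-,p_+)}{\mu-p_-}\cdot\frac{R^-}{N_1}\Big)\ \le\ \frac{\E[A(\tau)]}{N_0}+\frac{R^++R^-}{N_1\tau\gamma}.
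\end{equation}
\end{lemma}

{\bf Proof of Lemma~\ref{le:master}:}
Fix a pool agent $j$. Stop the run just before $j$ is examined or at the end of round $\tau$, whichever comes first. The record determines this moment, and the pool has not yet run out. By Lemma~\ref{le:inv}, the record and the reward string of $j$ at this moment have joint law
\[
\Pb^\theta_j(\omega,x)=\Pb(\omega)\,P_j^\theta(x\mid\omega),
\]
where $\Pb(\omega)$ does not depend on $\theta$. Let $\rho_j^\theta$ be the expected sum of the gaps of the arms pulled by $j$ up to this moment. The Byzantine indicator of $j$ is independent of $(\omega,x)$, so
\begin{equation}\label{eq:rho}
R^\theta\ge(1-\zeta)\sum_{j\le N_0}\rho_j^\theta .
\end{equation}
Apply the divergence decomposition for each fixed $\omega$ and average over $\omega$. This gives
\[
\mathrm{KL}(\Pb_j^-\|\Pb_j^+)\le\kl(p_-,p_+)\,\frac{\rho_j^-}{\mu-p_-}.
\]

Now split $\sum_{\omega,x}\min\{\Pb_j^+(\omega,x),\Pb_j^-(\omega,x)\}$ according to the reason for stopping. The records after which $j$ is examined contribute exactly the probability that $j$ is accepted by round $\tau$. For any other record, $(\omega,x)$ determines $\tau$ actions of $j$, whose gaps in the two instances add up to at least $\tau\gamma$. These records thus contribute at most $(\rho_j^++\rho_j^-)/(\tau\gamma)$. By the Bretagnolle--Huber inequality,
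\[
\frac12\exp\Big(-\frac{\kl(p_-,p_+)}{\mu-p_-}\,\rho_j^-\Big)\le\Pb(j\text{ is accepted by round }\tau)+\frac{\rho_j^++\rho_j^-}{\tau\gamma}.
\]
Average over $j\le N_0$, and apply Jensen's inequality and \eqref{eq:rho}.
\done

\begin{lemma}\label{le:turnover}
Let $\mu=\frac12$ and $p_\pm=\frac12\pm\Delta$ with $0<\Delta\le\frac14$. Use masking if $f\ge1$ and $(2\lceil(d+1)/f\rceil)^2\Delta\le1$, and censoring otherwise. Then
\[
\E[A(\tau)]\le21d+47250\,N\,\frac{\tau-1}{T_0(\Delta)}.
\]
\end{lemma}

{\bf Proof of Lemma~\ref{le:turnover}:}
Let $W=\lceil1/(4\Delta)\rceil$ in censoring mode and $W=\lceil1/(200g^2\Delta^2)\rceil$ in masking mode. Call a team \emph{long} if it is not dissolved in the $W-1$ rounds after the round of its installation. A team whose service ends with the horizon or with the pool does not count as dissolved. We claim that, given the record at its installation, a team is long with probability at least $1/2$.

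In censoring mode, the only member becomes inactive with probability at most $2\Delta$ per round, and $2\Delta(W-1)\le1/2$.

In masking mode, each $\xi$ in \eqref{eq:post} is a fair sign given the preceding record. Hence each $\pi_l^\sigma$, stopped when $l$ becomes inactive or the team's service ends, is a martingale. In one round it makes at most one move due to $l$, of size at most $2\Delta$. It makes at most $g$ moves due to other members, each of size at most $2\Delta\cdot3/(2g)$. Its variance therefore grows by at most $(4+9/g)\Delta^2\le6\Delta^2$ per round. By Chebyshev's inequality for both values of $\sigma$, member $l$ becomes inactive within $W-1$ rounds with probability at most
\[
2\cdot(2g)^2\cdot6\Delta^2(W-1)\le\frac14 .
\]
By Markov's inequality, more than $g/2$ members do so with probability at most $1/2$. This proves the claim.

In a given slot, long teams are installed at least $W$ rounds apart. At most $1+(\tau-1)/W$ of them are installed by round $\tau$. So the expected number of installations in all slots is at most $2u(1+(\tau-1)/W)$. Each completed group is installed with conditional probability at least $1/3$, and at most one group is left incomplete. Thus
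\[
\E[A(\tau)]\le g+6gu\Big(1+\frac{\tau-1}{W}\Big)\le21d\Big(1+\frac{\tau-1}{W}\Big).
\]
In masking mode, $W\ge\alpha^2/(1800\Delta^2)$ and $\Delta\le g^{-2}\le\alpha^2/4$. In censoring mode, $W\ge1/(4\Delta)$ and $\alpha^2\le9\Delta$. In both cases
\[
W\ge\frac{\alpha^2+\Delta}{2250\,\Delta^2}=\frac{d\,T_0(\Delta)}{2250\,N},
\]
which gives the result.
\done

\section{Analysis}\label{app:analysis}

We need two more lemmas. The first is elementary, and the second analyzes the test of Section~\ref{sec:alg}.

\begin{lemma}\label{le:calc}
Let $y\ge0$ and $v>0$ satisfy
\[
\frac12e^{-16y}\le\frac1{4\sqrt{1+v}}+\frac{10^6\,y\sqrt{1+v}}{v}.
\]
Then $y\ge c\log(1+v)$.
\end{lemma}

{\bf Proof of Lemma~\ref{le:calc}:}
If the last term is at most $\frac14(1+v)^{-1/4}$, then $e^{-16y}\le(1+v)^{-1/4}$, so $y\ge\frac1{64}\log(1+v)$. Otherwise
\[
4\cdot10^6\,y\ge v(1+v)^{-3/4}\ge(1+v)^{1/4}-1\ge\tfrac14\log(1+v).
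\]
In both cases the claim holds.
\done

\begin{lemma}\label{le:test}
In a population of $N\ge d$ agents, $\mathbf{Test}(\epsilon,\delta)$ has length
\[
m_1+m_2\le\frac C{\epsilon^2}\Big(\frac Ld+\log\big(1+\epsilon^2T_0(\epsilon)\big)\Big).
\]
It outputs $0$ under $H_0$, and $1$ under $H_1$, with probability at least $1-2\delta$.
\end{lemma}

{\bf Proof of Lemma~\ref{le:test}:}
Let $\Lambda=\epsilon^2T_0(\epsilon)=N\eta/d$. Since $\Lambda\ge\epsilon$, we have $\epsilon^{-2}\log(1+\Lambda)\ge\log2$, which absorbs the rounding. If $m_1>0$, then $1\le N/Q\le10^5\Lambda$, so $\log(6eN/Q)\le C\log(1+\Lambda)$. If $\eta\le10^{-5}$, then $w\le2\cdot10^4\eta/\epsilon^2$, so $w\min\{Q,N\}/d\le C\epsilon^{-2}\min\{1,\Lambda\}$. These estimates give the bound on the length. We now show that each of the two ways of deciding produces a wrong output with probability at most $\delta$.

{\bf Case A: the vote.} A vote can occur only if $Q\le N$. The votes of all the normal agents in the population are independent. By Hoeffding's inequality, each is wrong with probability at most $p=e^{-m_1\epsilon^2/8}$. Let $z=\lceil Q/6\rceil\ge d/6$. At least $z$ of them are wrong with probability at most
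\[
\binom Nz p^z\le\Big(\frac{6eNp}{Q}\Big)^z\le e^{-6Lz/d}\le\delta .
\]
Outside this event, fewer than $Q/6$ normal agents vote wrongly, however the roster was chosen.

At most a third of the roster is Byzantine. If $\eta>10^{-5}$, this holds because the roster is a single set $\scr D(s)$. Otherwise, each admission adds at least $d/2$ agents, of which at most $f$ are Byzantine, so the Byzantine fraction is at most $2\alpha<1/3$. Hence fewer than half of the votes in a roster of size at least $Q$ are wrong.

{\bf Case B: the batches.} Here $\eta\le10^{-5}$, so $\alpha<0.01$, and the choice of $w$ gives
\begin{equation}\label{eq:w}
\epsilon^2w\le1,\qquad\epsilon w\ge1,\qquad\epsilon\sqrt w\ge100\alpha .
\end{equation}
Let $J=dm_2/w$ and $U=\epsilon dm_2=\epsilon wJ$. The threshold for $Z$ is $0.1U$. On every run, the number of agents with a reserved sign is at most $\min\{Q,N\}\le J/100$. There are at most $dm_2$ reservations, and hence at most $J+J/100\le2J$ batches.

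\emph{Properties of $h_\nu$.} The function $h_\nu(y)$ is nondecreasing in each sign of $y$. By symmetry $h_0(\emptyset)=0$, where $\emptyset$ is the empty string. For a string $y$ of length $l<w$, differentiating \eqref{eq:h} gives
\[
\frac{\partial h_\nu(y)}{\partial\nu}=\frac{w-l}2\,\E\big[\psi(\Sigma+1)-\psi(\Sigma-1)\big]\in[0,w],
\]
where $\Sigma$ is the sum of $y$ and of $w-l-1$ independent signs of mean $\nu$. If $y=\emptyset$ and $0\le\nu\le\epsilon$, then $\E\Sigma^2\le w+\epsilon^2w^2\le2w$. So $|\Sigma|\le2\sqrt w$ with probability at least $1/2$, and on that event the bracket equals $2$. Therefore
\begin{equation}\label{eq:hprop}
h_\epsilon(\emptyset)\ge\frac{\epsilon w}2,\qquad 0\le h_\epsilon(y)-h_0(y)\le\epsilon w,
\end{equation}
and $h_\epsilon(y)=h_0(y)$ when $y$ has length $w$. Finally, $h_0(y)$ is the average of $h_0(y,+1)$ and $h_0(y,-1)$, which differ by at most $2$. So appending one sign changes $h_0$ by at most $1$.

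\emph{Concentration.} Let $\nu=0$ under $H_0$ and $\nu=\epsilon$ under $H_1$. Using fresh randomness, couple each normal sign $Y_j(s)$ with a sign $\tilde Y_j(s)$ of mean exactly $\nu$, so that $Y\le\tilde Y$ under $H_0$ and $Y\ge\tilde Y$ under $H_1$. For the analysis, we also draw signs for one step after the end of the test. For a batch $b$ of a normal agent, let $\tilde y_b$ be the string of coupled signs at all of its reserved positions, delivered or not. Put
\[
D=\sum_{b\text{ normal}}\big(h_\nu(\tilde y_b)-h_\nu(\emptyset)\big).
\]
For $\lambda\in\mathbb R$ and with the $\xi$'s as in \eqref{eq:h}, define
\[
\varphi(y)=\E\exp\big(\lambda[\psi(y_1+\dots+y_l+\xi_{l+1}+\dots+\xi_w)-h_\nu(\emptyset)]\big).
\]
If $l<w$ and $\xi$ is a sign of mean $\nu$, then $\E\varphi(y,\xi)=\varphi(y)$. The reservations of step $s$ belong to distinct agents and are made before the signs of step $s+1$ are drawn. Consequently $\prod_b\varphi(\tilde y_b)/\varphi(\emptyset)$, taken over the normal batches and updated as the reserved signs are drawn, is a martingale of mean $1$.

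Jensen's inequality gives $\varphi(y)\ge\exp(\lambda[h_\nu(y)-h_\nu(\emptyset)])$. Hoeffding's lemma gives $\varphi(\emptyset)\le e^{9\lambda^2w/2}$. There are at most $2J$ batches, so $\E e^{\lambda D}\le e^{9\lambda^2wJ}=e^{9\lambda^2dm_2}$. By the Chernoff bound, each of the events $D\ge0.01U$ and $D\le-0.01U$ has probability at most
\begin{equation}\label{eq:conc}
\exp\Big(-\frac{(0.01U)^2}{36\,dm_2}\Big)=\exp\Big(-\frac{\epsilon^2dm_2}{3.6\cdot10^5}\Big)\le\delta .
\end{equation}

\emph{Comparison of $Z$ with $D$.} Consider a run without a vote. Byzantine agents hold at most $fm_2$ reservations, and at most $2\alpha J/100$ of them are on the roster. They own at most $fm_2/w+2\alpha J/100\le2\alpha J$ batches. Whatever they report, their total contribution to $Z$ has absolute value at most $6\alpha\sqrt w\,J\le0.06U$, by \eqref{eq:w}.

Including the undelivered signs of normal agents changes $Z$ by at most $J/100\le0.01U$. Under $H_0$, monotonicity and $h_0(\emptyset)=0$ now give
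\[
Z\le D+0.07U .
\]
Under $H_1$, at most $J/100$ batches are shorter than $w$. By \eqref{eq:hprop}, replacing $h_0$ with $h_\epsilon$ changes the sum over normal batches by at most $0.01U$. Step A ensures at least $d/2$ reservations in every step, so there are at least $(d/2-f)m_2/w\ge0.4J$ normal batches. By monotonicity and \eqref{eq:hprop},
\[
Z\ge D+0.4J\cdot\frac{\epsilon w}2-0.08U=D+0.12U .
\]
A wrong output thus requires $D\ge0.01U$ under $H_0$, or $D\le-0.01U$ under $H_1$. The bound \eqref{eq:conc} completes the proof.
\done

We can now prove the results of Section~\ref{sec:results}.

{\bf Proof of Theorem~\ref{thm:lower}:}
Take $\mu=\frac12$ and $p_\pm=\frac12\pm\Delta$. Then $\gamma=\Delta$ and
\[
\kl(p_-,p_+)=2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2 .
\]
First use the adversary of Lemma~\ref{le:turnover}. Here $N_0\ge N/2$ and $N_1\ge N/3$. Put $y=\Delta(R^++R^-)/N_1$. Lemmas~\ref{le:master} and \ref{le:turnover} give
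\begin{equation}\label{eq:three}
\frac12e^{-16y}\le\frac{42d}N+10^5\,\frac{\tau-1}{T_0(\Delta)}+\frac y{\tau\Delta^2}.
\end{equation}
Let $T_1=\min\{T,T_0(\Delta)\}$ and $v=T_1\Delta^2$, and choose $\tau=\lceil T_1/(10^6\sqrt{1+v})\rceil\le T$.

Since $v\le(N/d)(\frac19+\frac14)$, we have $1+v\le N/d$. Together with $N/d\ge10^6$, this bounds the first term on the right of \eqref{eq:three} by $0.042/\sqrt{1+v}$. The second term is at most $0.1/\sqrt{1+v}$, and the third is at most $10^6y\sqrt{1+v}/v$. Lemma~\ref{le:calc} yields
\[
R^++R^-\ge cN\,S(\Delta,T_1).
\]

Next use the adversary with $\scr F=\emptyset$ whose graph is a fixed union of disjoint cliques, of sizes between $d+1$ and $2d+1$. There are at least $N/(3d)$ cliques. A clique of size $m$ can be simulated by a single-agent policy with $mT$ pulls. Let $y'$ be $\Delta$ times the sum of its regrets in the two instances. The divergence between the two laws of its history is at most $16y'$. Every history has total gap at least $mT\Delta$ over the two instances. The Bretagnolle--Huber inequality therefore gives $\frac12e^{-16y'}\le y'/(mT\Delta^2)$, and Lemma~\ref{le:calc} gives $y'\ge c\log(1+dT\Delta^2)$. So the two network regrets under this adversary add up to at least $cN\,S(\Delta,dT)/d$.

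The largest of the four network regrets considered is at least a quarter of their sum, which proves the theorem.
\done

{\bf Proof of Theorem~\ref{thm:upper}:}
Fix $\scr F$, and label the arms so that arm 1 is optimal. Call phase $r$ \emph{successful} at agent $i$ if all pairs $(k',1)$ give output $0$ and all pairs $(1,k)$ with $\Delta_k\ge\epsilon_r$ give output $1$. If arm 1 is active at $i$ and the phase is successful, then arm 1 stays active and every arm with $\Delta_k\ge\epsilon_r$ is inactive afterwards.

Suppose that arm 1 is active at a normal agent $j$. Then $\E\hat X_{j,1}=\mu_1$, and $\E\hat X_{j,k}\le\mu_k$ for every $k$, whether or not $k$ is active. So the signs of $j$ have mean at most $0$ for $(k',1)$, and at least $\Delta_k$ for $(1,k)$. Given the state at the start of a phase, the signs for a fixed pair are independent over normal agents and steps, as the test requires.

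Since $T_0(\epsilon_r)$ increases with $r$, all cooperative phases precede all solo phases. Apply Lemma~\ref{le:test} to each cooperative phase, conditionally on the success of the earlier ones at all normal agents. The probability that some completed cooperative phase fails at some normal agent is at most $T\cdot N\cdot2M\cdot2\delta=1/T$. By Hoeffding's inequality, a solo phase that starts with arm 1 active at $i$ fails at $i$ with probability at most $2M/(T\epsilon_r^2)\le M\ell_r/T$.

Fix an arm $k$ with $\Delta=\Delta_k>0$. Let $r_k$ be the first phase with $\epsilon_{r_k}\le\Delta$, so that $\epsilon_{r_k}>\Delta/2$. If no phase up to $r_k$ fails at $i$, arm $k$ is not pulled by $i$ after phase $r_k$. Hence
\[
\E[n_{i,k}(T)]\le3M\sum_{r\le r_k}\ell_r .
\]
Put $L'=\log(MdT)$. If there is any cooperative phase, then $N/d\le T_0(1)\le T$, so $L=\log(4MNT^2)\le CL'$. For $r=r_k-s$ we have $2^{s-1}\Delta<\epsilon_r\le2^s\Delta$. We also use $\log(1+ax)\le a\log(1+x)$ for $a\ge1$ and $x\ge0$.

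{\bf Case A:} Phase $r_k$ is cooperative. Then $T_0(\Delta)\le T$. Since $\epsilon_r^2T_0(\epsilon_r)\le2^s\Delta^2T_0(\Delta)$, Lemma~\ref{le:test} gives
\[
\sum_{r\le r_k}\ell_r\le\frac C{\Delta^2}\sum_{s\ge0}4^{-s}\Big(\frac{L'}d+2^s\log\big(1+\Delta^2T_0(\Delta)\big)\Big)
\le\frac C{\Delta^2}\Big(\frac{L'}d+\log\big(1+\Delta^2T_0(\Delta)\big)\Big).
\]

{\bf Case B:} Phase $r_k$ is solo. Then $T<T_0(\epsilon_{r_k})\le4T_0(\Delta)$, so
\[
S(\Delta,T)\le4S\big(\Delta,\min\{T,T_0(\Delta)\}\big).
\]
If $T\Delta^2\le1$, then $\Delta\,\E[n_{i,k}(T)]\le T\Delta\le CS(\Delta,T)$. Suppose that $T\Delta^2>1$. Phases of either kind satisfy $\ell_r\le C\epsilon_r^{-2}(L'/d+\log(e+T\epsilon_r^2))$, and $\log(e+T\epsilon_r^2)\le\log(e+T\Delta^2)+s\log4$. Summing over $s$ gives
\[
\sum_{r\le r_k}\ell_r\le\frac C{\Delta^2}\Big(\frac{L'}d+\log(1+T\Delta^2)\Big).
\]

In both cases,
\begin{equation}\label{eq:perarm}
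\Delta\,\E[n_{i,k}(T)]\le CM\Big(\frac{L'}{d\Delta}+S\big(\Delta,\min\{T,T_0(\Delta)\}\big)\Big).
\end{equation}
Summing over $k$ completes the proof.
\done

{\bf Proof of Theorem~\ref{thm:minimax}:}
Let $K=N/d$, so that $\Delta T_0(\Delta)=K+K\alpha^2/\Delta$ and $\Psi=\min\{\sqrt T,\,K+\alpha\sqrt{KT}\}$. We use
\[
(\log2)\min\{\tau\Delta,1/\Delta\}\le S(\Delta,\tau)\le\min\{\tau\Delta,\sqrt\tau\}.
\]

For the lower bound, apply Theorem~\ref{thm:lower} twice. With $\Delta=1/(4\sqrt{dT})$, its first term gives $R^\star\ge c\sqrt{T/d}$. With $\Delta=\Psi/(4T)$, we have $T\Delta=\Psi/4$ and $1/\Delta\ge\Psi$. Moreover $\Delta T_0(\Delta)=K+4K\alpha^2T/\Psi\ge\Psi/2$, because $K\ge\Psi/2$ or $\alpha\sqrt{KT}\ge\Psi/2$. The second term therefore gives $R^\star\ge c\Psi$.

For the upper bound, combine \eqref{eq:perarm} with the trivial bound $T\Delta$. We have $\min\{T\Delta,L'/(d\Delta)\}\le\sqrt{TL'/d}$ and
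\[
\min\big\{T\Delta,\ S(\Delta,\min\{T,T_0(\Delta)\})\big\}\le\min\big\{\sqrt T,\ K+\min\{T\Delta,K\alpha^2/\Delta\}\big\}\le\Psi .
\]
Summing over the arms gives the claim.
\done

{\bf Proof of Theorem~\ref{thm:LR}:}
Use censoring mode with $\mu=\mu_1$, $p_-=\mu_2$ and a fixed $p_+\in(\mu_1,1)$. There are no Byzantine agents, and $N_1=N_0=(1-o(1))N$. Each slot is filled at most once per round, so $A(\tau)\le(d+1)\tau$.

Let $b=\min\{1,\beta/2\}$ and $\tau=\lfloor T^b\rfloor$. The right side of \eqref{eq:master} is at most $O(T^{b-\beta})+T^{-b+o(1)}\le T^{-b+o(1)}$. Taking logarithms gives
\[
\frac{R^-}{N}\ge(b-o(1))\,\frac{\Delta_2}{\kl(\mu_2,p_+)}\,\log T .
\]
Take the lower limit in $T$, and then let $p_+\downarrow\mu_1$.
\done

{\bf Proof of Proposition~\ref{prop:obl}:}
Replace $N$ by $d$ in $T_0$ and in the parameters of the test, but keep $\delta=1/(4MNT^2)$. In a cooperative phase, the listener waits for the last step and takes the set $\scr D$ of its $d$ lowest-labeled neighbors in that step. It runs the test on their sign lists as if $\scr D$ were the whole population and $\scr D(s)=\scr D$ for all $s$.

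The set $\scr D$ was fixed before any sign was drawn, and the proof of Lemma~\ref{le:test} allows arbitrary Byzantine reports. So the lemma applies with population size $d$. The proof of Theorem~\ref{thm:upper} and the upper bound in Theorem~\ref{thm:minimax} then hold with $K=1$ and $L'=\log(MNT)$.
\done

\end{document}
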